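# Unequal Overlaps Can Make Time Domain Decomposition Algorithms Diverge for Parabolic PDE-Constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schwarz algorithms in time solve the optimality system of a parabolic control problem by passing the state forward and the adjoint state backward between subdomains. Liu and Wang proved their convergence on two nonoverlapping subdomains and suggested that convergence with overlap should follow. We determine how far this is true for the one-level, unrelaxed additive and multiplicative algorithms, applied to distributed control of the heat equation, discretized in space and continuous in time. With equal overlaps, both algorithms converge for any number of subdomains. With unequal overlaps, both can diverge. They converge on every decomposition if and only if the regularization parameter $\gamma$ is at least the squared norm of the control-to-state map. The smallest number of subdomains for which divergence occurs is four. For $\gamma\lambda_1^2<1$, where $\lambda_1$ is the smallest spatial eigenvalue, we find the exact supremum of the convergence factor over all time horizons and decompositions. For the multiplicative algorithm, it tends to the golden ratio as $\gamma\to0$.

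## 1. Introduction

Optimization problems constrained by parabolic partial differential equations (PDEs) arise in the control of heat conduction, diffusion and flows. Their optimality systems couple a state equation that runs forward in time with an adjoint equation that runs backward. A one-shot method must therefore resolve all time levels together, which makes it attractive to distribute the time interval among many processors.

Time decomposition methods for such problems include the multiple shooting approach of [1] and Schwarz algorithms. Gander and Kwok [2] analyzed classical and optimized Schwarz algorithms on two subdomains. Two-subdomain energy estimates were given in [3], and other transmission conditions were studied in [4]. Recently, Lu and Vanzan [5] bounded the convergence factor of the nonoverlapping additive algorithm on subdomains of equal length, independently of their number. For more general control problems, overlapping algorithms with terminal penalties were shown in [6, 7] to have a rate bound that improves exponentially with the overlap. This gives convergence when the overlap is large enough.

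Our starting point is the work of Liu and Wang [8], who proposed additive and multiplicative Schwarz algorithms with no overlap (ASN, MSN) and with overlap (ASO, MSO). They proved that ASN and MSN converge on two subdomains, and they observed slightly faster convergence with a uniform overlap. On this basis they suggested that the convergence of ASN and MSN should imply that of ASO and MSO. They left the proof, and the effect of the overlap size, for future work.

In this paper, we show that their expectation holds for equal overlaps and fails in general. We work in the setting of their convergence theorems, namely the semi-discretized heat equation with one-level algorithms used as stand-alone solvers. Let $\lambda_1$ be the smallest eigenvalue of the negative discrete Laplacian, and let $\gamma_*$ be the squared norm of the control-to-state map. Our results are as follows.

1. ASO and MSO converge on every decomposition if and only if $\gamma\ge\gamma_*$ (Theorems 4.2 and 5.2). The first test problem of [8] violates this condition, and the second satisfies it.
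2. Convergence depends on the *slope* $\kappa$, which measures how fast the overlap changes from one interface to the next. Both algorithms converge if $\kappa<\lambda_1\sqrt\gamma$. For every $\kappa\in(\sqrt{\gamma/\gamma_*},1)$, they diverge on some decomposition of slope $\kappa$ (Theorems 4.1 and 5.2). The two bounds coincide as the horizon $T$ tends to infinity.
3. With at most three subdomains, both algorithms always converge. For small $\gamma$, they can diverge with four subdomains and a single overlap (Theorems 4.3 and 5.1).
4. If $\varepsilon=\lambda_1\sqrt\gamma<1$, the supremum of the ASO convergence factor over all horizons and decompositions is the root $\rho>1$ of $\rho^4+2\varepsilon\rho^3-\rho^2=1+\varepsilon^2$. For MSO it is $\rho^2$ (Theorem 5.3).

The closest negative result known to us is due to Tran [9], who showed that an overlapping Robin–Schwarz iteration can diverge for suitably chosen elliptic equations. Here the equation and the transmission conditions are fixed, every nonoverlapping decomposition converges, and adding overlap causes the divergence. The effect also differs from the familiar failure of algebraic additive Schwarz, where corrections are counted twice in the overlap [10]. No corrections are summed here, and the multiplicative algorithm fails as well.

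Section 2 states the problem and the algorithms, and Section 3 reduces the error equations to an interface iteration. Convergence is analyzed in Section 4, and the divergent decompositions are constructed in Section 5. Section 6 evaluates the results on the test problems of [8], and Section 7 concludes.

## 2. Parabolic PDE-Constrained Optimization and its Decomposition in Time

Let $\Omega$ be a bounded domain, $Q=\Omega\times(0,T)$ and $\gamma>0$. As in [8], we minimize
$$J(y,u)=\tfrac12\|y-g\|_{L^2(Q)}^2+\tfrac\gamma2\|u\|_{L^2(Q)}^2$$
subject to $-\partial_ty+\Delta y=f+u$, with homogeneous Dirichlet conditions and $y(\cdot,0)=y_0$. We replace $-\Delta$ by a symmetric positive definite matrix $A=-\Delta_h$ with smallest eigenvalue $\lambda_1$. The optimal control is $u=p/\gamma$, where
$$-y'-Ay-p/\gamma=f,\qquad p'-Ap+y=g,\tag{2.1}$$
with $y(0)=y_0$ and $p(T)=0$. Our bounds depend on the spatial discretization only through $\lambda_1$. We write
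$$\nu=\gamma^{-1/2},\qquad \varepsilon=\lambda_1\sqrt\gamma .$$

A *decomposition* consists of $K\ge2$ intervals $(l_i,r_i)$ with $l_1=0$, $r_K=T$ and
$$l_i<l_{i+1}\le r_i<r_{i+1},\qquad 1\le i<K.$$
Its overlaps are $\delta_i=r_i-l_{i+1}\ge0$. We call it *proper* if all overlaps are positive and no point lies in three closed subdomains. Unless stated otherwise, we put $\delta_0=\delta_1$ and $\delta_K=\delta_{K-1}$. Define the positive lengths
$$\alpha_i=r_i-l_i-\delta_i,\qquad \beta_i=r_i-l_i-\delta_{i-1},\qquad H_i=\tfrac12(\alpha_i+\beta_i).$$
For an interior subdomain, $H_i$ is the distance between the midpoints of its two overlaps. The *slope* of the decomposition is
$$\kappa=\max_i\frac{|\delta_i-\delta_{i-1}|}{2H_i}=\max_i\frac{|\beta_i-\alpha_i|}{\beta_i+\alpha_i}\in[0,1).$$

At iteration $k$, the pair $(y_i^k,p_i^k)$ solves (2.1) on $(l_i,r_i)$ with
$$y_i^k(l_i)=y_{i-1}^{\star}(l_i),\qquad p_i^k(r_i)=p_{i+1}^{k-1}(r_i),\tag{2.2}$$
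except that $y_1^k(0)=y_0$ and $p_K^k(T)=0$. The choice $\star=k-1$ gives ASO, and $\star=k$ gives MSO. When all overlaps vanish, these are ASN and MSN.

We denote by $\rho_A$ and $\rho_M$ the spectral radii of the two iterations, acting on the errors in the interface data. An algorithm is *convergent* if its spectral radius is less than one, and *divergent* if it is greater than one.

## 3. An Interface Formulation of the Error Equations with Many Subdomains

The errors $e_i^k=\sqrt\gamma\,(y_i^k-y)$ and $w_i^k=p_i^k-p$ satisfy
$$e'=-Ae-\nu w,\qquad w'=Aw-\nu e.\tag{3.1}$$
For $1\le i<K$, let $a_i^k=e_i^k(l_{i+1})$ and $b_i^k=w_{i+1}^k(r_i)$, and put $a_0^k=b_K^k=0$. Subdomain $i$ receives $(a_{i-1},b_i)$ and returns
$$(a_i,b_{i-1})=\big(e_i(l_i+\alpha_i),\,w_i(r_i-\beta_i)\big).$$
The outputs $b_0$ and $a_K$ are discarded.

Diagonalizing $A$ gives one scalar iteration for each eigenvalue $\lambda$. Put $\sigma=\sqrt{\lambda^2+\nu^2}$ and $\varphi=\operatorname{arsinh}(\lambda/\nu)$, so that $\lambda=\nu\sinh\varphi$ and $\sigma=\nu\cosh\varphi$. On $[l,r]$, let $L=\sigma(r-l)+\varphi$. Substitution shows that the solution with $e(l)=a$ and $w(r)=b$ is
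$$e=aF_1-bF_2,\qquad w=aG_1+bG_2,\tag{3.2}$$
where
$$F_1=\frac{\cosh(\sigma(r-t)+\varphi)}{\cosh L},\qquad F_2=\frac{\sinh\sigma(t-l)}{\cosh L},$$
$$G_1=\frac{\sinh\sigma(r-t)}{\cosh L},\qquad G_2=\frac{\cosh(\sigma(t-l)+\varphi)}{\cosh L}.$$

Set $L_i=\sigma(r_i-l_i)+\varphi$ and $D_i=\sigma\delta_i+\varphi$. After both $a_i$ and $b_i$ are divided by $\sqrt{\cosh D_i}$, the scalar iteration reads
$$\begin{pmatrix}a_i^k\\ b_{i-1}^k\end{pmatrix}=M_i\begin{pmatrix}a_{i-1}^\star\\ b_i^{k-1}\end{pmatrix},\qquad M_i=\begin{pmatrix}m_i&-q_i\\ q_i'&m_i\end{pmatrix},\tag{3.3}$$
with
$$m_i=\frac{\sqrt{\cosh D_{i-1}\cosh D_i}}{\cosh L_i},\qquad q_i=\frac{\sinh(L_i-D_i)}{\cosh L_i},\qquad q_i'=\frac{\sinh(L_i-D_{i-1})}{\cosh L_i}.$$
The product-to-sum formulas give
$$\cosh D\cosh D'+\sinh(L-D)\sinh(L-D')=\cosh L\,\cosh(L-D-D'),\tag{3.4}$$
and hence $\det M_i=\cosh(L_i-D_{i-1}-D_i)/\cosh L_i$.

Define the transfer matrices
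$$X_i(\mu)=\begin{pmatrix}\cosh(L_i-D_{i-1}-D_i)&-\sinh(L_i-D_i)\\ \mu\sinh(L_i-D_{i-1})&-\mu\cosh L_i\end{pmatrix},$$
and let $\chi(\mu)$ be the $(2,2)$ entry of $X_K\cdots X_1$. Only the second column of $X_1$ and the second row of $X_K$ enter, so $\chi$ does not depend on the choice of $\delta_0$ and $\delta_K$. The first assertion below is Young's classical relation between Jacobi and Gauss–Seidel iterations [11].

**Theorem 3.1.** *For every decomposition, $\rho_M=\rho_A^2$. A number $-\mu\neq0$ is an eigenvalue of the scalar MSO iteration if and only if $\chi(\mu)=0$. If $K$ is even and $\chi(\mu_0)<0$ for some $\mu_0>0$ and some eigenvalue $\lambda$ of $A$, then $\rho_M>\mu_0$.*

*Proof.* The ASO eigenvalue equations are
$$za_i=m_ia_{i-1}-q_ib_i,\qquad zb_{i-1}=q_i'a_{i-1}+m_ib_i.$$
For $z\ne0$, the invertible substitution $\hat a_i=z^ia_i$, $\hat b_i=z^{i+1}b_i$ turns them into
$$z^2\hat a_i=z^2m_i\hat a_{i-1}-q_i\hat b_i,\qquad z^2\hat b_{i-1}=z^2q_i'\hat a_{i-1}+m_i\hat b_i.$$
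These are the MSO equations for the eigenvalue $z^2$, so $\rho_M=\rho_A^2$.

Put $z^2=-\mu$, and let the same equations define $\hat b_0$ and $\hat a_K$. Solving them for $(\hat a_i,\hat b_i)$ gives
$$m_i\cosh L_i\begin{pmatrix}\hat a_i\\ \hat b_i\end{pmatrix}=X_i(\mu)\begin{pmatrix}\hat a_{i-1}\\ \hat b_{i-1}\end{pmatrix},\qquad 1\le i\le K.$$
Recall that $\hat a_0=0$. If $\hat b_0=0$ the solution vanishes, and otherwise $\hat b_1\neq0$. In the latter case, the remaining condition $\hat b_K=0$ is equivalent to $\chi(\mu)=0$.

Finally, $\chi$ is a real polynomial with leading term $(-\mu)^K\prod_i\cosh L_i$. For even $K$, the inequality $\chi(\mu_0)<0$ therefore forces a root larger than $\mu_0$. ∎

In particular, ASO and MSO converge or diverge together.

## 4. Overlapping Algorithms with Convergence Analysis

The energy proof in [8] uses the monotonicity of $\|e(t)\|^2-\|w(t)\|^2$, in whose derivative the coupling terms cancel. With overlap, the state and the adjoint state are exchanged at different times. We therefore evaluate the two terms at different times, and bound the resulting mismatch by the slope.

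**Theorem 4.1.** *If $\kappa<\varepsilon$, then ASO and MSO are convergent. With $H_{\min}=\min_iH_i$,*
$$\rho_M=\rho_A^2\le\left(1+(\varepsilon-\kappa)\frac{2H_{\min}}{2H_{\min}+\sqrt\gamma}\right)^{-1}.\tag{4.1}$$
*In particular, they converge for every $\gamma$, $T$ and $K$ when all overlaps are equal, including the case of no overlap.*

*Proof.* Let $(e,w)$ solve (3.1) on subdomain $i$, and put $\xi=e^\intercal w$. Then $\xi'=-\nu(\|e\|^2+\|w\|^2)\le0$, and
$$(\|e\|^2)'\le-2\lambda_1\|e\|^2-2\nu\xi,\qquad (\|w\|^2)'\ge2\lambda_1\|w\|^2-2\nu\xi.\tag{4.2}$$
We first show that, for $t_1\le t_2$,
$$\xi(t_1)\ge-\|e(t_1)\|\,\|w(t_2)\|,\qquad \xi(t_2)\le\|e(t_1)\|\,\|w(t_2)\|.\tag{4.3}$$
The first inequality is trivial unless $\xi(t_1)<0$. In that case $\xi<0$ on $[t_1,t_2]$, so $\|w\|$ is nondecreasing there by (4.2), and the Cauchy–Schwarz inequality gives the claim. Similarly, if $\xi(t_2)>0$, then $\|e\|$ is nonincreasing on $[t_1,t_2]$, which gives the second inequality.

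For $s\in[0,1]$, take $t_1=l_i+s\alpha_i$ and $t_2=r_i-(1-s)\beta_i$. Then $t_2-t_1=(1-s)\delta_{i-1}+s\delta_i\ge0$. Define
$$c(s)=\exp\big(-\lambda_1(t_2-t_1)\big),\qquad E(s)=c(s)\|e(t_1)\|^2,\qquad W(s)=c(s)\|w(t_2)\|^2.$$
By (4.3) and $\xi(t_2)\le\xi(t_1)$, for each $s$ there is a number $\zeta$ with
$$2c\,\xi(t_2)\le\zeta\le2c\,\xi(t_1),\qquad |\zeta|\le E+W.$$
Since $c'=-\lambda_1(\beta_i-\alpha_i)c$, it follows from (4.2) that
$$E'\le-2\lambda_1H_iE-\nu\alpha_i\zeta,\qquad -W'\le-2\lambda_1H_iW+\nu\beta_i\zeta.\tag{4.4}$$
Let $Z=\int_0^1(E+W)\,ds$. We add the inequalities (4.4), use $|\beta_i-\alpha_i|\le2\kappa H_i$, and integrate to get
$$E(1)+W(0)\le E(0)+W(1)-2\nu H_i(\varepsilon-\kappa)Z.$$
Taken separately, they give $E(1)\le E(s)+\nu\alpha_iZ$ and $W(0)\le W(s)+\nu\beta_iZ$ for every $s$. Averaging over $s$ yields $E(1)+W(0)\le(1+2\nu H_i)Z$. Therefore,
$$\left(1+(\varepsilon-\kappa)\frac{2\nu H_i}{1+2\nu H_i}\right)\big(E(1)+W(0)\big)\le E(0)+W(1).$$
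Here $E(0)+W(1)$ measures the inputs of the subdomain and $E(1)+W(0)$ its outputs, with weight $\exp(-\lambda_1\delta_j)$ at interface $j$. Summing over the subdomains shows that one ASO iteration multiplies
$$\sum_{j=1}^{K-1}\exp(-\lambda_1\delta_j)\big(\|a_j\|^2+\|b_j\|^2\big),$$
written in the unscaled variables, by at most the right-hand side of (4.1). Theorem 3.1 completes the proof. ∎

This energy estimate does not need symmetry. It holds for any matrix with $v^\intercal Av\ge\lambda_1\|v\|^2$, with $A^\intercal$ in the adjoint equation.

Next, we allow arbitrary overlaps. The function $\omega\cot\omega T$ decreases strictly from $1/T$ to $-\infty$ on $(0,\pi/T)$. Hence we can define $\omega_1\in(0,\pi/T)$ and $\gamma_*$ by
$$\omega_1\cot\omega_1T=-\lambda_1,\qquad \gamma_*=\frac1{\lambda_1^2+\omega_1^2}.\tag{4.5}$$

**Theorem 4.2.** *If $\gamma\ge\gamma_*$, then ASO and MSO are convergent on every decomposition.*

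*Proof.* Let $\nu_*=\gamma_*^{-1/2}\ge\nu$, $U(t)=\sin\omega_1t$ and $V(t)=\sin\omega_1(T-t)$. Both functions are positive on $(0,T)$. By (4.5), $\sin\omega_1T=\omega_1/\nu_*$ and $\cos\omega_1T=-\lambda_1/\nu_*$, so
$$U'+\lambda_1U=\nu_*V,\qquad -V'+\lambda_1V=\nu_*U.\tag{4.6}$$

Fix an eigenvalue $\lambda\ge\lambda_1$ and a subdomain $[l,r]$. The four functions in (3.2) are nonnegative, and (3.1) gives
$$F_1'+\lambda F_1=-\nu G_1,\qquad F_2'+\lambda F_2=\nu G_2,\qquad -G_2'+\lambda G_2=-\nu F_2.$$
The last equation and $G_2(r)=1$ imply $G_2(t)\le\exp(-\lambda_1(r-t))$. By (4.6), $V(t)>V(r)\exp(-\lambda_1(r-t))$ for $t<r$. Thus $\bar e=U(l)F_1+V(r)F_2$ satisfies
$$\bar e'+\lambda_1\bar e\le\nu V(r)G_2<\nu_*V=U'+\lambda_1U\quad\text{on }(l,r).$$
Since $\bar e(l)=U(l)$, we obtain $\bar e<U$ on $(l,r]$. The reflection $t\mapsto T-t$ gives $U(l)G_1+V(r)G_2<V$ on $[l,r)$.

By (3.2), one scalar ASO iteration therefore maps the closed unit ball of the norm
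$$\max_{1\le i<K}\max\left\{\frac{|a_i|}{U(l_{i+1})},\frac{|b_i|}{V(r_i)}\right\},$$
again in the unscaled variables, into the open unit ball. Hence $\rho_A<1$, and $\rho_M<1$ by Theorem 3.1. ∎

The constant $\gamma_*$ has an intrinsic meaning. Let $\mathcal S$ be the control-to-state operator on $L^2(0,T)$, up to sign. In the eigenbasis of $A$, it consists of Volterra operators with positive kernels $\exp(-\lambda(t-t'))$. The largest of these kernels belongs to $\lambda_1$, and we call its operator $\mathcal S_1$. By (4.6), $\mathcal S_1V=U/\nu_*$ and $\mathcal S_1^*U=V/\nu_*$. The Schur test and $\|U\|_{L^2}=\|V\|_{L^2}$ then give
$$\gamma_*=\|\mathcal S\|^2.$$

**Theorem 4.3.** *If $K\le3$, then ASO and MSO are convergent for every $\gamma>0$ and every decomposition.*

*Proof.* The second column of $X_1$ is a nonzero multiple of $(q_1,\mu)^\intercal$. For $\mu\neq0$, the second row of $X_K$ is a nonzero multiple of $(q_K',-1)$. From their definitions,
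$$q_1=x_1\exp(-D_1),\qquad q_K'=x_2\exp(-D_{K-1}),\qquad 0<x_1,x_2<1.$$
For $K=2$, the only nonzero root of $\chi$ is $q_1q_2'<1$. This is the case treated in [2].

For $K=3$, write $L=L_2$. The nonzero roots of $\chi$ solve $c_2\mu^2-c_1\mu+c_0=0$, where
$$c_2=\cosh L,\qquad c_1=q_1\sinh(L-D_1)+q_3'\sinh(L-D_2),\qquad c_0=q_1q_3'\cosh(L-D_1-D_2).$$
We have $c_1>0$, and $0<c_0<c_2$ because $|L-D_1-D_2|\le L$. Expanding into exponentials gives
$$2(c_2-c_1+c_0)=\mathrm e^{L}\big(1-x_1\mathrm e^{-2D_1}\big)\big(1-x_2\mathrm e^{-2D_2}\big)+\mathrm e^{-L}(1+x_1)(1+x_2)>0.$$
Thus $|c_0|<c_2$ and $|c_1|<c_2+c_0$. These are the Schur–Cohn conditions for both roots to lie in the open unit disk. ∎

## 5. Divergent Decompositions with Four and Many Subdomains

We now examine how far the three theorems of Section 4 can be improved. In the constructions we take $\lambda=\lambda_1$.

Let $H>0$, $0<\kappa<1$ and $\eta\ge0$. Our building block is a pair of consecutive subdomains, each of length $(1+\kappa+\eta)H$. They overlap each other by $(\eta+2\kappa)H$ and their outer neighbors by $\eta H$. Put $x=\sigma H$ and
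$$S_\pm=\sinh\big((1\pm\kappa)x\big),\qquad C_\pm=\cosh\big(x\pm((\kappa+\eta)x+\varphi)\big).$$
The transfer matrix of the pair is
$$P=\begin{pmatrix}C_-&-S_+\\ \mu S_-&-\mu C_+\end{pmatrix}\begin{pmatrix}C_-&-S_-\\ \mu S_+&-\mu C_+\end{pmatrix}
=\begin{pmatrix}C_-^2-\mu S_+^2&\mu C_+S_+-C_-S_-\\ \mu C_-S_--\mu^2C_+S_+&\mu^2C_+^2-\mu S_-^2\end{pmatrix}.\tag{5.1}$$

One pair with $\eta=0$, placed between two long subdomains, is already enough. For $H<T/2$, consider
$$\big(0,\tfrac T2-H\big),\quad\big(\tfrac T2-H,\tfrac T2+\kappa H\big),\quad\big(\tfrac T2-\kappa H,\tfrac T2+H\big),\quad\big(\tfrac T2+H,T\big).\tag{5.2}$$

**Theorem 5.1.** *Fix $A$, $T$ and any $\kappa\in(0,1)$. For all sufficiently small $\gamma$, ASO and MSO are divergent on the decomposition (5.2) with $H=\sqrt\gamma$.*

*Proof.* By symmetry, $L_1=L_4$ and $q_1=q_4'=:q$. Using (5.1), we find
$$\frac{\chi(\mu)}{\mu\cosh^2L_1}=-(q,-1)\,P\begin{pmatrix}q\\ \mu\end{pmatrix}=\mu(\mu C_+-qS_+)^2-(qC_--\mu S_-)^2.\tag{5.3}$$
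As $\gamma\to0$, we have $x\to1$, $\varphi\to0$ and $q\to1$. At $\mu=1$, the right-hand side tends to
$$\mathrm e^{-2(1+\kappa)}-\mathrm e^{-2(1-\kappa)}<0.$$
Theorem 3.1 gives $\rho_M>1$. ∎

By continuity, the divergence persists when the two outer overlaps are made slightly positive, so that the decomposition is proper.

We next repeat the pair. Let $\kappa,\eta>0$ with $\kappa+\eta<1$, and let $n\ge2$. The *alternating decomposition* consists of $n$ consecutive pairs with $H=T/(2n+\eta)$. It is proper, its $K=2n$ subdomains have equal length, and its slope is $\kappa$. Choosing $\delta_0=\delta_K=\eta H$ in the definition of $\chi$ gives $\chi=(P^n)_{22}$.

By (3.4),
$$N:=C_+C_--S_+S_-=\cosh(\eta x+\varphi)\cosh\big((\eta+2\kappa)x+\varphi\big)>0.$$
For $\mu>0$, the matrix $\hat P=P/(\mu N)$ has determinant one and trace $2-4\psi(\mu)$, where
$$\psi(\mu)=\frac{\mu(S_+-S_-)^2-(\mu C_+-C_-)^2}{4\mu N}.$$
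If $\psi(\mu)=\sin^2(\theta/2)$ with $0<\theta<\pi$, the eigenvalues of $\hat P$ are $\exp(\pm\mathrm i\theta)$, and so
$$\frac{\chi(\mu)}{(\mu N)^n}=\cos n\theta+\frac{\hat P_{22}-\hat P_{11}}{2}\,\frac{\sin n\theta}{\sin\theta}.\tag{5.4}$$
This yields a simple test: for $\mu_0>0$,
$$\psi(\mu_0)\ge\sin^2\frac{\pi}{2n}\quad\Longrightarrow\quad\rho_M>\mu_0.\tag{5.5}$$
Indeed, $\psi(\mu)\to-\infty$ as $\mu\to\infty$, so $\theta=\pi/n$ for some $\mu\ge\mu_0$. There (5.4) equals $-1$, and Theorem 3.1 applies.

**Theorem 5.2.** *Let $\kappa,\eta>0$, $\kappa+\eta<1$ and $\gamma<\kappa^2\gamma_*$. Then ASO and MSO are divergent on the alternating decomposition for all sufficiently large $n$. Consequently, they converge on every decomposition, or on every proper decomposition, if and only if $\gamma\ge\gamma_*$.*

*Proof.* The hypothesis says that $\omega:=\sqrt{\kappa^2\nu^2-\lambda_1^2}$ is real and exceeds $\omega_1$. Let $n\to\infty$, so that $H\to0$ and $2nH\to T$. Then
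$$S_+-S_-=2\kappa x+O(x^3),\qquad C_+-C_-=2x\sinh\varphi+O(x^2),\qquad N=\cosh^2\varphi+O(x).$$
Since $x=\nu H\cosh\varphi$ and $\nu\sinh\varphi=\lambda_1$, at $\mu=1$ we obtain
$$\psi(1)=\omega^2H^2+O(H^3),\qquad \frac{\hat P_{22}-\hat P_{11}}2=\frac{C_+^2-C_-^2+S_+^2-S_-^2}{2N}=2\lambda_1H+O(H^2).$$

(I) If $\omega>\pi/T$, then $\psi(1)>\sin^2(\pi/2n)$ for large $n$, and (5.5) gives $\rho_M>1$.

(II) Suppose $\omega_1<\omega\le\pi/T$. At $\mu=1$ we have $\theta=2\omega H+O(H^2)$, so the right-hand side of (5.4) tends to
$$\cos\omega T+\frac{\lambda_1}{\omega}\sin\omega T.$$
This equals $-1$ at $\omega=\pi/T$. It is also negative for $\omega_1<\omega<\pi/T$, since there $\omega\cot\omega T<-\lambda_1$. Theorem 3.1 gives $\rho_M>1$ for large $n$.

Finally, if $\gamma<\gamma_*$, choose $\kappa\in(\sqrt{\gamma/\gamma_*},1)$ and $\eta\in(0,1-\kappa)$. Together with Theorem 4.2, this proves the last assertion. ∎

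The two overlaps have ratio $1+2\kappa/\eta$. Hence an arbitrarily small relative difference between them causes divergence, once $\gamma$ is small and $K$ is large.

The threshold can also be compared with the plain iteration that alternates between the state and adjoint equations on all of $(0,T)$. Its error operator is $-\mathcal S^*\mathcal S/\gamma$, with spectral radius $\gamma_*/\gamma$. In the worst case over decompositions, solving the coupled subproblems exactly does not move this threshold at all.

It remains to determine how fast the errors can grow. For $0\le\varepsilon<1$, let $\rho_*(\varepsilon)$ be the root in $(1,\infty)$ of
$$\rho^4+2\varepsilon\rho^3-\rho^2=1+\varepsilon^2.\tag{5.6}$$
It exists and is unique, because the left-hand side increases on $[1,\infty)$ from $2\varepsilon<1+\varepsilon^2$. We have $\rho_*(0)^2=(1+\sqrt5)/2$. For $\varepsilon>0$, (5.6) gives $\rho_*^4-\rho_*^2<1$, so $\rho_*(\varepsilon)<\rho_*(0)$.

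**Theorem 5.3.** *If $\varepsilon<1$, then every decomposition satisfies*
$$\rho_M=\rho_A^2\le\rho_*(\varepsilon)^2<\frac{1+\sqrt5}2.$$
*For fixed $A$ and $\gamma$ with $\varepsilon<1$, the supremum of $\rho_M$ over proper decompositions tends to $\rho_*(\varepsilon)^2$ as $T\to\infty$. For fixed $A$ and $T$, it tends to $(1+\sqrt5)/2$ as $\gamma\to0$.*

*Proof.* (I) We first characterize $\rho_*$ for $0\le\varepsilon<1$. Put $\varphi_1=\operatorname{arsinh}\varepsilon$. For $x\ge0$, let $R(x)$ be the positive root in $\rho$ of
$$\Phi(\rho,x)=\rho^2\cosh(2x+\varphi_1)-\rho\sinh2x-\cosh\varphi_1.$$
We have $R(0)=1$, and $R(x)\to\exp(-\varphi_1)\le1$ as $x\to\infty$. Also, $\partial_x\Phi(1,0)=2(\varepsilon-1)<0$, so $R>1$ for small $x>0$. Hence $R$ attains a maximum $\rho>1$ at some $x_*>0$, where $\Phi=\partial_x\Phi=0$.

With $B_1=\rho^2\cosh\varphi_1$ and $B_2=\rho-\varepsilon\rho^2$, these two equations read
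$$B_1\cosh2x_*-B_2\sinh2x_*=\cosh\varphi_1,\qquad B_1\sinh2x_*-B_2\cosh2x_*=0.$$
Subtracting their squares gives $B_1^2-B_2^2=1+\varepsilon^2$, which is (5.6). Thus $\max R=\rho_*$, and $\Phi(\rho_*,x)\ge0$ for all $x\ge0$.

(II) We next prove the upper bound. Consider any decomposition and any eigenvalue $\lambda$ of $A$. By (3.3), the Euclidean norm of the scalar ASO iteration is at most $\max_i\|M_i\|_2$.

The singular values of $M_i$ have product $m_i^2+q_iq_i'$ and sum of squares $2m_i^2+q_i^2+q_i'^2$, so their difference is $|q_i-q_i'|$. Thus $\|M_i\|_2$ is the positive root of $\rho^2-|q_i-q_i'|\rho-\det M_i$. It therefore suffices to show that
$$\rho_*\big(\sinh(L-D')-\sinh(L-D)\big)+\cosh(L-D-D')\le\rho_*^2\cosh L\tag{5.7}$$
whenever $\varphi_1\le D'\le D\le L$.

The derivative of the left-hand side with respect to $D$ is $\rho_*\cosh(L-D)-\sinh(L-D-D')>0$. The left-hand side is thus at most its value at $D=L$, which is
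$$\rho_*\sinh(L-D')+\cosh D'.$$
This is convex in $D'\in[\varphi_1,L]$, so we only need to check the endpoints. At $D'=L$ it equals $\cosh L\le\rho_*^2\cosh L$. At $D'=\varphi_1$, the required inequality is $\Phi(\rho_*,(L-\varphi_1)/2)\ge0$, which holds by (I). This proves (5.7).

(III) Finally, we prove sharpness. Fix $0\le\varepsilon_0<1$, take the corresponding $\varphi_1$ and $x_*$ from (I), and let $1<\rho<\rho_*(\varepsilon_0)$. Regard $\psi(\rho^2)$ as a continuous function of $(\kappa,\eta,x,\varphi)$. At the point $(1,0,x_*,\varphi_1)$, we have
$$S_-=0,\qquad S_+=\sinh2x_*,\qquad C_-=\cosh\varphi_1,\qquad C_+=\cosh(2x_*+\varphi_1).$$
Since $\rho>1$ and $\Phi(\rho,x_*)<0$, it follows that $0<\rho^2C_+-C_-<\rho S_+$. Hence $\psi(\rho^2)>0$ at this point. By continuity, there are $\kappa,\eta>0$ with $\kappa+\eta<1$, and $\psi_0>0$, such that $\psi(\rho^2)\ge\psi_0$ for all $(x,\varphi)$ near $(x_*,\varphi_1)$.

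For the limit $T\to\infty$ take $\varepsilon_0=\varepsilon$, and for the limit $\gamma\to0$ take $\varepsilon_0=0$. In both cases, the mode $\lambda_1$ satisfies $\sigma T\to\infty$ and $\varphi\to\varphi_1$. Choose $n=\lceil\sigma T/(2x_*)\rceil$. Then $n\to\infty$ and $x=\sigma T/(2n+\eta)\to x_*$. Eventually $\psi(\rho^2)\ge\psi_0\ge\sin^2(\pi/2n)$, and (5.5) gives $\rho_M>\rho^2$. Letting $\rho$ increase to $\rho_*(\varepsilon_0)$ and using (II) completes the proof. ∎

## 6. Numerical Examples

We apply the theorems to the two test problems of [8], both of which have $T=4$. All numbers below are evaluations of the formulas above, with $\lambda_1$ taken in the limit $h\to0$. They are not results of PDE simulations.

**Example 1.** Let $\Omega=(0,1)$, so that $\lambda_1=\pi^2$. Then $\omega_1\approx0.766$ and $\gamma_*\approx0.0102$. All three values of $\gamma$ used in [8] lie below the threshold.

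| $\gamma$ | All decompositions converge if | A divergent decomposition exists if | Upper bound $\rho_*^2$ on $\rho_M$ |
|---|---|---|---|
| $10^{-2}$ | $\kappa\le0.986$ | $0.990\le\kappa<1$ | $\approx1.00004$ |
| $10^{-4}$ | $\kappa\le0.0986$ | $0.0990\le\kappa<1$ | $\approx1.456$ |
| $10^{-6}$ | $\kappa\le0.00986$ | $0.00990\le\kappa<1$ | $\approx1.600$ |

For $\gamma=10^{-4}$, take (5.2) with $H=0.005$ and $\kappa=0.8$, that is,
$$(0,\,1.995),\qquad(1.995,\,2.004),\qquad(1.996,\,2.005),\qquad(2.005,\,4).$$
Here $q\approx0.9062$, $S_+\approx1.0328$, $S_-\approx0.1007$, $C_+\approx1.5465$ and $C_-\approx1.0000$. The expression (5.3) is about $-0.276$ at $\mu=1$, and MSO has an eigenvalue near $-1.10$. Removing the one overlap restores convergence by Theorem 4.1.

For the same $\gamma$, take the alternating decomposition with $K=1024$, $\kappa=0.5$ and $\eta=0.1$. Then $\psi(1.14)\approx3.5\times10^{-4}>\sin^2(\pi/1024)$, so $\rho_M>1.14$ by (5.5).

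**Example 2.** Let $\Omega=(0,1)^2$, so that $\lambda_1=2\pi^2$ and $\gamma_*\approx0.00256$. For the value $\gamma=10^{-2}$ used in [8], ASO and MSO converge on every decomposition.

The experiments of [8] use equal overlaps, so the convergence observed there is consistent with Theorem 4.1.

## 7. Conclusions

For the semi-discretized heat control problem, the convergence theorems of Liu and Wang extend to any number of subdomains with equal or slowly varying overlaps. They extend to all decompositions exactly when $\gamma\ge\|\mathcal S\|^2$. When $\gamma$ is small and the time grid is nonuniform, Theorem 4.1 suggests fixing the overlap as a length of time rather than as a number of steps.

Our results concern the stand-alone one-level iterations in continuous time. We have not analyzed the leapfrog discretization, the coarse grid correction or the Krylov acceleration of [8]. The unstable MSO eigenvalues constructed here are real and negative. It remains open whether a fixed under-relaxation restores convergence on all proper decompositions.

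Two ideas from other areas guided the analysis. The weighted maximum norm in Theorem 4.2, and the search for a converse, follow the pattern of the Chazan–Miranker theorem on chaotic relaxation [12], although our iterations are synchronous. The alternating decomposition was suggested by the coupling of forward and backward waves in a periodic medium [13]. Neither result is used in the proofs.
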